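\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{mythm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{CO}{Critical Observation}
\newtheorem{Rem}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}
\title{On Block Entropy and Recurrence Times of Gaussian Sign Processes - with Application to Lempel-Ziv Compression at Zero Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At zero entropy, the theorems of Shannon-McMillan-Breiman and Ornstein-Weiss do not identify the growth of the information in a block or of its recurrence time $R_n$. We determine this growth for two classes of binary sources obtained by taking the signs of a stationary Gaussian sequence.

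The starting point is a general inequality. For every centered Gaussian vector whose pairwise correlations are at most $\rho<1$ in absolute value, the entropy of the sign pattern is given by an explicit log-determinant minimization, up to a factor $8/\sqrt{1-\rho^2}$.

When the spectral measure is Ahlfors-David regular of dimension $\alpha\in(0,1)$, we obtain exact almost sure asymptotics. The block entropy $H_n$, the information in the observed block and $\log R_n$ are all asymptotic to $\frac12\log\det(\Id+n^{1-\alpha}\Sigma_n)$, where $\Sigma_n$ is the covariance matrix. This quantity has order $n^\alpha(\log n)^{2-\alpha}$. For these sources we also find, to first order, the rate at which the compression ratio of the Sliding Window Lempel-Ziv algorithm tends to zero.

Finally, we consider the conjecture of Jain and Bansal that entropy dimension governs recurrence times. If the correlations decay at any power rate, then $\limsup\log R_n/H_n$ is almost surely a positive finite constant. Mixing alone is not enough: there are mixing Gaussian sign processes of entropy dimension $2/3$ for which $\log R_n$ is eventually below an arbitrarily small power of $n$.
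\end{abstract}

\section{Introduction}\label{s1}
\subsection{Recurrence Times and Zero Entropy Processes}
Wyner and Ziv~\cite{WZ89} and Ornstein and Weiss~\cite{OW} showed that the recurrence time $R_n$ of a stationary and ergodic source grows exponentially, with the entropy rate as exponent. This underlies the optimality of the Sliding Window Lempel-Ziv (SWLZ) algorithm~\cite{WZ94}. Under strong mixing conditions, Kontoyiannis~\cite{Kon} showed that $\log R_n$ closely follows the information $-\log\mu(X_1^n)$. Those conditions exclude every nonconstant source of zero entropy.

For zero entropy sources, Kim and Park~\cite{KP} obtained polynomial recurrence laws for irrational rotations. Systems of intermediate growth were constructed by Ferenczi and Park~\cite{FP}, and D\k{e}bowski~\cite{Deb} studied block counts and maximal repetitions in a hierarchical construction. Jain and Bansal~\cite{JB} studied the SWLZ algorithm under a law of the form
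\begin{equation}\label{law}
\limsup_{n\to\infty}\frac{\log R_n}{f(n)}=c,\qquad f(n)=o(n).
\end{equation}
They asked for totally ergodic sources obeying (\ref{law}) with $f(n)$ other than $\log n$, and conjectured that $f(n)=n^\alpha$ for sources of entropy dimension $\alpha\in(0,1)$. Jung, Lee and Park~\cite{JLP} later built subshifts of intermediate growth in which the exponents of both information and recurrence oscillate. They left open whether intermediate growth is compatible with an equipartition property. More recently, Wu~\cite{Wu} gave convergence rates for Lempel-Ziv parsing under bounds on the number of distinct words.

Besides rotations, Jain and Bansal mention in passing a second classical supply of zero entropy: processes with singular spectrum. In this paper we take up the Gaussian case and retain only the sign of each sample. When the spectral measure is continuous, these sources are totally ergodic and all $2^n$ words have positive probability, so counting words gives nothing. For regular fractal spectra we prove equipartition and a recurrence theorem, both almost surely and with the exact leading term (Theorem~\ref{Treg}). This answers the question of~\cite{JB}, and also that of~\cite{JLP} when growth is measured by block entropy. Under any power decay of correlations we prove (\ref{law}) with $f(n)$ equal to the block entropy (Theorem~\ref{Tpow}). We also show that the conjecture of~\cite{JB} fails, even in the exponent, for some mixing Gaussian sign processes (Theorem~\ref{Tcex}).

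\subsection{Entropy of Gaussian Signs}
The main difficulty is to find the block entropy itself. Second order statistics of Gaussian signs go back to Bussgang~\cite{Bus} and Van Vleck and Middleton~\cite{VM}. Cover's count of orthants~\cite{Cov} bounds the entropy from above when the covariance has low rank. Barbier et al.~\cite{Bar} proved exact limits when the covariance comes from a random matrix with independent entries, and Mezghani, Nossek and Swindlehurst~\cite{MNS} gave an expansion near independence. For stationary Gaussian sequences, Geiger and Koch~\cite{GK} found the leading behavior of the entropy rate under fine quantization, and Magland~\cite{Mag} studied the computation of the rate at a fixed step size. These results do not give the sublinear growth needed here. Theorem~\ref{Tvec} determines the entropy up to a constant factor for every covariance with correlations bounded away from $\pm1$.

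Our method is to reveal the Gaussian vector gradually through an additive Gaussian channel, as in Eldan's stochastic localization~\cite{Eld}. At each instant we estimate the unrevealed part linearly from the signs, in the spirit of~\cite{Bus} and of one-bit compressed sensing~\cite{PV}. The gains are added up by the I-MMSE relation of Guo, Shamai and Verd\'u~\cite{GSV} and its pointwise form, due to Venkat and Weissman~\cite{VW}. For regular spectra, the additive energy bound of Dyatlov and Zahl~\cite{DZ} shows that linear estimation loses nothing to first order.

Section~\ref{s2} gives the example that motivates our formula. Section~\ref{s3} collects preliminaries, and Section~\ref{s4} states the main theorems. Block entropy is treated in Section~\ref{s5} and recurrence times in Section~\ref{s6}. Section~\ref{s7} contains the application to the SWLZ algorithm, and Section~\ref{s8} concludes. Two spectral lemmas are proved in the appendix.

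\section{Motivation}\label{s2}
This section is heuristic and is not used in the proofs. Consider one Gaussian tone, $Z_i=g_1\cos2\pi i\theta+g_2\sin2\pi i\theta$. Its signs code the rotation by $\theta$ with two half circles, and at most $2n$ words of length $n$ occur.

Now add $k$ independent, well separated tones of equal strength, with $k$ much smaller than $n$. The vector $Z_1^n$ lies in a subspace of dimension $2k$. By~\cite{Cov}, the logarithm of the number of orthants met by this subspace is at most about $2k\log(n/k)$. On the other hand, the covariance matrix $\Sigma_n$ has $2k$ eigenvalues near $n/2k$, so that
$$\tfrac12\log\det\Big(\Id+\frac nk\Sigma_n\Big)\approx2k\log\frac nk .$$
Thus the signs appear to be worth as much as an observation of $Z_1^n$ in white noise, at signal to noise ratio $n/k$.

A Cantor spectrum of dimension $\alpha$, seen at resolution $1/n$, resembles $k=n^\alpha$ tones. This suggests the ratio $n^{1-\alpha}$. However, $\Sigma_n$ now has full rank, and counting orthants could in any case give only an upper bound. We shall see that the determinant remains correct, while the guess $n^\alpha\log n$ for its order is too small.

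\section{Recurrence Times, Gaussian Channels and Regular Spectra}\label{s3}
Logarithms are natural unless a base is shown, and $\mu$ denotes probability. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if the ratio is eventually bounded above and below by positive constants. Also $\ee(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm and $\circ$ is the entrywise product. Implied constants may depend on the source.

\subsection{The Source}
Let $\{Z_i\}_{i\in\mathbb Z}$ be a stationary centered Gaussian sequence with
$$r(l)=\E Z_0Z_l=\int\ee(l\theta)\,d\sigma(\theta),\qquad \rho=\sup_{l\ne0}|r(l)|,$$
where $\sigma$ is a symmetric probability measure on $\mathbb R/\mathbb Z$. Its \emph{sign process} is $X_i=\sgn Z_i$, and $T$ denotes the shift. If $\sigma$ has no atoms, the process is weakly mixing and hence totally ergodic. If $r(l)\to0$, it is mixing~\cite{CFS}. In the latter case $\rho<1$, because $|r(l)|=1$ would force $|r(jl)|=1$ for all $j$. Define
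$$\imath_n=-\log\mu(X_1^n),\qquad H_n=\E\imath_n,\qquad R_n=\min\{l>0:X_1^n=X_{1-l}^{n-l}\}.$$
The match length $L_m$ is the largest $n$ with $R_n\le m$. The sequence $H_n$ is nondecreasing and concave, with $H_0=0$. As in~\cite{JB}, the \emph{entropy dimension} of the source is $\inf\{a:H_n/n^a\to0\}$.

For an invertible measure preserving map, the first return map to a set preserves the measure on that set, and the integral of the return time over the set is at most $1$ (Kac's lemma~\cite{Kac}). Hence $\E[R_n\mu(X_1^n)]\le1$. This, and the fact that there are $2^n$ words, give
\begin{equation}\label{kac}
\mu(\log R_n>\imath_n+x)\le e^{-x},\qquad \mu(\imath_n>n+x)\le e^{-x}.
\end{equation}
In particular $\E\imath_n^2=O(n^2)$. Let $\Sigma_n=(r(i-j))_{i,j\le n}$ have eigenvalues $\lambda_j$, and put
$$D_n(s)=\tfrac12\log\det(\Id+s\Sigma_n),\qquad K_n(s)=2sD_n'(s)=\sum_j\frac{s\lambda_j}{1+s\lambda_j}\le2D_n(s).$$

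\subsection{The Gaussian Channel}\label{s3b}
In this subsection $Z\in\mathbb R^n$ is any centered Gaussian vector, possibly degenerate, with covariance $\Sigma$, variances $v_i>0$ and pairwise correlations at most $\rho<1$ in absolute value. Its sign pattern is $X$. Let $B_u$ be an independent standard Brownian motion in $\mathbb R^n$, and set
$$Y_u=uZ+B_u,\qquad m_u=\E[Z|Y_u],\qquad W_u=Z-m_u,\qquad \hat m_u=\E[Z|X,Y_u].$$
Then $W_u$ is independent of $Y_u$, and its covariance $C_u=\Sigma(\Id+u\Sigma)^{-1}$ satisfies
$$0\le C_u\le\Sigma,\qquad \|C_u\|\le1/u,\qquad \tfrac{d}{du}C_u=-C_u^2 .$$
We omit the subscript $u$ when writing coordinates and entries.

\begin{mythm}\label{GSV}
\textit{Guo, Shamai and Verd\'u~\cite{GSV}.}
For any square integrable input vector $Z$ to this channel, Gaussian or not,
$$I(Z;Y_s)=\frac12\int_0^s\E\|Z-\E[Z|Y_u]\|^2\,du.$$
\end{mythm}

Apply this with and without conditioning on $X$. As $X$ is a function of $Z$, we obtain
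\begin{equation}\label{immse}
H(X)\ge I(X;Y_s)=\frac12\int_0^s\big(\tr C_u-\E\|Z-\hat m_u\|^2\big)\,du .
\end{equation}
We shall estimate $W_u$ from the vector $\xi_u$ with coordinates
$$\xi_i=\sqrt{\pi v_i/2}\,\big(X_i-\E[X_i|Y_u]\big).$$

\begin{lem}\label{Lcov}
Let $G=\E\xi\xi^\top$ and $\omega=2/\sqrt{1-\rho^2}$. Then $\E\xi W^\top=C$, and
\begin{equation}\label{G1}
G_{ii}\le\frac\pi2\sqrt{v_iC_{ii}},\qquad |G_{ij}|\le\omega|C_{ij}|\quad(i\ne j).
\end{equation}
If all $v_i=1$, then also
\begin{equation}\label{G2}
|G_{ij}-C_{ij}|\le2\omega(\Sigma_{ij}^2+C_{ij}^2)|C_{ij}|\quad(i\ne j).
\end{equation}
\end{lem}

\textit{Proof:}
The term $\E[X_i|Y_u]$ is independent of $W$. Further, $\E[W_j|Z_i]=C_{ij}Z_i/v_i$ and $\E|Z_i|=\sqrt{2v_i/\pi}$. This gives $\E\xi_iW_j=C_{ij}$.

Let $Z'=m+W'$, where $W'$ is an independent copy of $W$. The conditional means of $X_i$ and $X_j$ given $Y_u$ have expected product $\E[\sgn Z_i\sgn Z_j']$. Gaussian variables of correlation $x$ have sign correlation $\frac2\pi\arcsin x$. Therefore
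$$G_{ij}=\sqrt{v_iv_j}\,(\arcsin a-\arcsin b),\qquad a=\frac{\Sigma_{ij}}{\sqrt{v_iv_j}},\quad b=\frac{\Sigma_{ij}-C_{ij}}{\sqrt{v_iv_j}} .$$
For $i=j$, use $\arccos(1-x)\le\frac\pi2\sqrt x$ on $[0,1]$. For $i\ne j$ and $x=(1-t)a+tb$, concavity gives $1-x^2\ge(1-t)(1-\rho^2)$. The average of $(1-x^2)^{-1/2}$ between $a$ and $b$ is thus at most $\omega$, which proves (\ref{G1}). For (\ref{G2}), use in addition $(1-x^2)^{-1/2}-1\le x^2(1-x^2)^{-1/2}$ and $x^2\le2(\Sigma_{ij}^2+C_{ij}^2)$. \hfill$\blacksquare$

Now let $Z=Z_1^n$ come from the source. Write $p$ for densities, and put
$$J=\log\frac{p(Y_s|Z)}{p(Y_s)},\qquad \bar K=K_n(s)+\log n .$$
Diagonalizing $\Sigma_n$ shows that $J-D_n(s)$ has the law of $\frac12\sum_j\sqrt{x_j}\,(g_j^2-g_j'^2)$ and that $s\|W_s\|^2$ has the law of $\sum_jx_jg_j^2$. Here $x_j=s\lambda_j/(1+s\lambda_j)$, and $g_j,g_j'$ are independent standard Gaussians. Hence $\E e^{\pm(J-D_n(s))/2}$ and $\E e^{s\|W_s\|^2/4}$ are at most $e^{K_n(s)/2}$. By Markov's inequality, outside an event of probability $3n^{-3}$,
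\begin{equation}\label{conc}
|J-D_n(s)|\le12\bar K,\qquad s\|W_s\|^2\le12\bar K .
\end{equation}

\subsection{Regular Spectra}
{\bf Definition.} Let $0<\alpha<1$. A probability measure $\sigma$ is \emph{$\alpha$-regular} (Ahlfors-David regular) if, for some constant $A$,
$$A^{-1}h^\alpha\le\sigma([\theta-h,\theta+h])\le Ah^\alpha$$
for all $\theta$ in its support and all $0<h\le1/2$.

For example, let $\vartheta>2$ and choose independent fair signs. The law of
\begin{equation}\label{cantor}
\tfrac12\sum_{j\ge1}\pm\vartheta^{-j}
\end{equation}
is symmetric and $\alpha$-regular, with $\alpha=\log2/\log\vartheta$. Its Fourier transform tends to zero at infinity if $\vartheta$ is not a Pisot number~\cite{Sal}, and in particular if $\vartheta$ is a rational non-integer.

\begin{mythm}\label{DZ}
\textit{Dyatlov and Zahl~\cite{DZ}; see also~\cite[Theorems 1.3 and 1.4]{CT}.}
If $\sigma$ is an $\alpha$-regular measure on $[0,1]$ with $0<\alpha<1$, there is $\beta>0$ such that, for $0<h<1$,
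$$\sigma^4\{|\theta_1+\theta_2-\theta_3-\theta_4|\le h\}=O(h^{\alpha+\beta}).$$
\end{mythm}

The next two lemmas are proved in the appendix.

\begin{lem}\label{Lrank}
Suppose that a spectral measure of mass at most $1$ is carried by $M$ arcs of length at most $(\log n)/n$, where $n\ge3$. Then the eigenvalues of $\Sigma_n$ other than the $M\lceil50\log n\rceil$ largest have sum at most $n^{-13}$.
\end{lem}

\begin{lem}\label{Lreg}
Let $\sigma$ be $\alpha$-regular. Put $\kappa_n=n^\alpha(\log n)^{1-\alpha}$ and $F_n=D_n(n^{1-\alpha})$.
\begin{enumerate}
\item $\Sigma_n$ has $O(\kappa_n)$ eigenvalues that are at least $n^{-8}$, and $K_n(s)=O(\kappa_n)$ for $s\le n^2$.
\item $F_n\asymp\kappa_n\log n$, and $D_n(n^{1-\alpha+x})=(1+O(|x|))F_n$ uniformly for $|x|\le1$.
\item $\sum_{|l|\le n}r(l)^4=O(n^{1-\alpha-\beta})$ for some $\beta>0$.
\item There is $b_0<1$ such that, for all $l\ge1$ and all smooth $\phi$ on the circle,
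$$\Big|\int\phi(\theta)\ee(l\theta)\,d\sigma\Big|\le b_0\int|\phi|\,d\sigma+\frac{\|\phi'\|_\infty}{2l}.$$
In particular $\rho\le b_0<1$.
\end{enumerate}
\end{lem}

\section{Main Theorems on Block Entropy and Recurrence Times}\label{s4}
\begin{mythm}\label{Tvec}
\textit{(Entropy of Gaussian signs)}
Let $Z\in\mathbb R^n$ be a centered Gaussian vector whose correlation matrix $\Sigma^0$ satisfies $|\Sigma^0_{ij}|\le\rho<1$ for $i\ne j$. Define
$$\Phi(\Sigma^0)=\min_{v\in(0,\infty)^n}\Big\{\log\det\big(\Id+\diag(v)\Sigma^0\big)+\sum_{i=1}^n\frac1{v_i}\Big\}.$$
Then
$$\frac{\sqrt{1-\rho^2}}8\,\Phi(\Sigma^0)\le H(\sgn Z_1,\dots,\sgn Z_n)\le\Phi(\Sigma^0).$$
\end{mythm}

\begin{cor}\label{Cstat}
For every Gaussian sign process with $\rho<1$, and in particular whenever $r(l)\to0$,
$$\frac{\sqrt{1-\rho^2}}{16}\,\Psi_n\le H_n\le\Psi_n,\qquad \Psi_n=\min_{s>0}\Big\{\log\det(\Id+s\Sigma_n)+\frac ns\Big\}.$$
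\end{cor}

\begin{mythm}\label{Treg}
\textit{(Equipartition and recurrence for regular spectra)}
Let $\sigma$ be $\alpha$-regular with $0<\alpha<1$, and let $F_n=\frac12\log\det(\Id+n^{1-\alpha}\Sigma_n)$. With probability 1,
$$\log R_n\sim-\log\mu(X_1^n)\sim H_n\sim F_n\asymp n^\alpha(\log n)^{2-\alpha}.$$
\end{mythm}

\begin{mythm}\label{Tpow}
\textit{(Power decay of correlations)}
Suppose $r(l)=O(l^{-\gamma})$ for some $\gamma>0$. With probability 1,
$$|\log R_n+\log\mu(X_1^n)|\le2\log n\quad\text{for all large }n.$$
Further, $\E\log R_n=H_n+O(\log n)\asymp\Psi_n$, and there is a constant $c\in[1,\infty)$ such that
$$\limsup_{n\to\infty}\frac{\log R_n}{H_n}=c\quad a.s.$$
In particular, $\limsup\log\log R_n/\log n$ is almost surely equal to the entropy dimension.
\end{mythm}

\begin{mythm}\label{Tcex}
\textit{(Mixing is not enough)}
For every $\epsilon>0$ there is a mixing Gaussian sign process with $H_n=n^{2/3+o(1)}$ such that, with probability 1, $\log R_n\le n^\epsilon$ for all large $n$.
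\end{mythm}

\begin{Rem}
With the spectra (\ref{cantor}), Theorem~\ref{Treg} gives totally ergodic sources of every entropy dimension $\alpha\in(0,1)$ for which (\ref{law}) holds as a limit. They are mixing for all but countably many $\alpha$. Theorem~\ref{Tpow} assumes no regularity of $\sigma$. It covers singular measures with power Fourier decay, such as those of Salem~\cite{Sal51}, as well as sources of positive entropy.
\end{Rem}

\section{Proofs of the Results on Block Entropy}\label{s5}
\subsection{The General Inequality}
\textit{Proof of Theorem~\ref{Tvec}:}
Expansion in principal minors gives
\begin{equation}\label{minors}
\det(\Id+\diag(v)\Sigma^0)=\sum_{S\subset\{1,\dots,n\}}\det\Sigma^0_S\prod_{i\in S}v_i\ \ge\ 1+\sum_iv_i .
\end{equation}
So the minimum defining $\Phi$ is attained at some $v$. Rescale each $Z_i$ to have variance $v_i$, which leaves the signs unchanged, and use the notation of Subsection~\ref{s3b}. Differentiating in $\log v_i$ at the minimum gives
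\begin{equation}\label{balance}
v_i(C_1)_{ii}=1\quad\text{for every }i,\qquad \Phi=\log\det(\Id+\Sigma)+\sum_i1/v_i .
\end{equation}

\emph{Upper bound.} Take $u=1$ and $\pi_i=\mu(X_i=1|Y_1)$. Comparing the Gaussian measure of a centered square with that of its inscribed disc gives $4\pi_i(1-\pi_i)\le\exp(-m_i^2/2C_{ii})$. The binary entropy of $\pi_i$ is at most $(2\log2)\sqrt{\pi_i(1-\pi_i)}$, and $m_i$ has variance $v_i-C_{ii}$. Hence
$$H(X_i|Y_1)\le(\log2)\,\E e^{-m_i^2/4C_{ii}}=(\log2)\sqrt{\frac{2C_{ii}}{v_i+C_{ii}}}\le\sqrt{\frac{C_{ii}}{v_i}}=\frac1{v_i}.$$
It follows that $H(X)\le I(Z;Y_1)+\sum_iH(X_i|Y_1)\le\Phi$.

\emph{Lower bound.} Fix $u>0$. Put $c_0=1/(\omega+\pi/2)$ and
$$q_i=(C^2)_{ii},\qquad a_i=c_0\min\{u,(v_iC_{ii})^{-1/2}\}.$$
The estimate $m+C\diag(a)\xi$ is a function of $(X,Y_u)$, so its mean square error is at least that of $\hat m$. Therefore
\begin{align*}
\tr C-\E\|Z-\hat m\|^2
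&\ge2\sum_ia_iq_i-\sum_{i,j}a_ia_j(C^2)_{ij}G_{ij}&&(a)\\
&\ge\Big(2-\frac{\pi c_0}2\Big)\sum_ia_iq_i-c_0\omega u\sum_ia_i\sqrt{(C^4)_{ii}\,q_i}&&(b)\\
&\ge\sum_ia_iq_i.&&(c)
\end{align*}
Here $(a)$ uses $\E\xi W^\top=C$. Step $(b)$ uses (\ref{G1}), the bound $a_j\le c_0u$ and the Cauchy-Schwarz inequality in $j$. Step $(c)$ uses $(C^4)_{ii}\le q_i/u^2$.

\begin{CO}
The quantity $u^2(C_u)_{ii}$ increases with $u$. By (\ref{balance}), the minimum defining $a_i$ passes from its first term to its second at $u=1$, at the same instant for every coordinate.
\end{CO}

Since $q_i=-\frac d{du}(C_u)_{ii}$, we can now integrate exactly:
$$\frac1{c_0}\int_0^\infty a_iq_i\,du=\Big(\int_0^1(C_u)_{ii}\,du-\frac1{v_i}\Big)+\frac2{v_i}.$$
The right side sums over $i$ to $\Phi$. Letting $s\to\infty$ in (\ref{immse}) gives $H(X)\ge c_0\Phi/2$. Finally, $c_0\ge\sqrt{1-\rho^2}/4$. \hfill$\blacksquare$

\textit{Proof of Corollary~\ref{Cstat}:}
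Clearly $\Phi(\Sigma_n)\le\Psi_n$. As $H_{2n}\le2H_n$, it remains to show $\Psi_n\le\Phi(\Sigma_{2n})$. Let $v$ attain $\Phi(\Sigma_{2n})=a+b$, where $a$ is the log-determinant and $b=\sum_i1/v_i$.

By (\ref{minors}), the function $w\mapsto\log\det(\Id+\diag(w)\Sigma_n)$ is increasing in each coordinate and is convex in $(\log w_i)$. By (\ref{minors}) and stationarity, it is at most $a$ at each vector $(v_{j+1},\dots,v_{j+n})$ with $0\le j<n$. It is therefore at most $a$ at their coordinatewise geometric mean. Each coordinate of this mean is at least $n/b$, by the inequality between geometric and harmonic means. Taking $s=n/b$ gives $\Psi_n\le a+b$. \hfill$\blacksquare$

\subsection{The Upper Tail of the Information}
For the rest of this section, $Z=Z_1^n$ and $X=X_1^n$.

\begin{lem}\label{Lup}
Suppose $\rho<1$. There is $A=A(\rho)$ such that, for $n\ge2$, $s\ge A$, $t\ge1$ and every integer $k\ge1$,
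$$\mu\Big(\imath_n>D_n(s)+A\bar K+At\sqrt{n\bar K/s}+A^k\log n\Big)\le t^{-k}+4n^{-3}.$$
\end{lem}

\textit{Proof:}
Work at $u=s$ and put $h=\sqrt{\bar K/(ns)}$. Let $Q(\cdot|Y_s)$ be the product law on sign patterns under which coordinate $i$ disagrees with $\sgn m_i$ with probability $\frac12\max\{e^{-|m_i|/h},1/n\}$. Then
$$\E\big[e^{\imath_n-J}Q(X|Y_s)\big]\le\sum_x\int Q(x|y)p(y)\,dy=1 .$$
So $\imath_n\le J-\log Q(X|Y_s)+3\log n$ outside an event of probability $n^{-3}$.

An actual disagreement at $i$ requires $|m_i|\le|W_i|$. Hence $-\log Q(X|Y_s)\le1+S$, where
$$S=\sum_i\psi_i(m_i),\qquad \psi_i(x)=e^{-|x|/h}+\big(1+\min\{|x|/h,\log n\}\big)1_{\{|x|\le|W_i|\}}.$$
The functions $\psi_i$ depend only on $W$, which is independent of $m$. They satisfy
$$0\le\psi_i\le2+\log n,\qquad \int\psi_i\le3h+2W_i^2/h .$$

Regard the $m_i$ as vectors in the unit ball of $L^2(\mu)$, and let $\tau=\sqrt{1-\rho}/3$. If $s\ge25/(1-\rho)$, their mutual distances are at least $\sqrt{2(1-\rho)}-2/\sqrt s\ge3\tau$. Consider those that lie within $\tau$ of a given subspace of dimension less than $k$. Their projections are $\tau$-separated, so a volume comparison shows that there are at most $(3/\tau)^k$ of them.

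Call $(i_1,\dots,i_k)$ \emph{good} if each $m_{i_j}$ has distance at least $\tau$ from the span of its predecessors. The joint density of a good tuple is at most $\tau^{-k}$. Summing over one index at a time, starting with the last, gives
$$\big(S-(3/\tau)^k(2+\log n)\big)_+^k\le\sum_{\rm good}\ \prod_{j=1}^k\psi_{i_j}(m_{i_j}).$$
Given $W$, the right side has expectation at most $\tau^{-k}(3nh+2\|W\|^2/h)^k$. Thus, outside an event of probability $t^{-k}$,
$$S\le(3/\tau)^k(2+\log n)+t\tau^{-1}\big(3nh+2\|W\|^2/h\big).$$
The lemma now follows from (\ref{conc}) and the choice of $h$. \hfill$\blacksquare$

\subsection{Equipartition for Regular Spectra}
\begin{lem}\label{Laep}
If $\sigma$ is $\alpha$-regular, then for every $\epsilon>0$
\begin{align}
\mu(\imath_n>(1+\epsilon)F_n)&=O(n^{-3}),\label{upper}\\
\mu(\imath_n<(1-\epsilon)F_n)&=O((\log n)^{-2}).\label{lower}
\end{align}
Moreover $H_n\sim F_n$, and $\imath_n\sim F_n$ with probability 1.
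\end{lem}

\textit{Proof:}
Fix $\eta$ with $0<\eta<\min\{\beta,1\}/4$. It will be taken small in terms of $\epsilon$.

For (\ref{upper}), apply Lemma~\ref{Lup} with $s=n^{1-\alpha+4\eta}$, $t=n^\eta$ and $k=\lceil3/\eta\rceil$. By Lemma~\ref{Lreg}, $D_n(s)=(1+O(\eta))F_n$ and the other terms are $o(F_n)$.

For (\ref{lower}), take $s=n^{1-\alpha-2\eta}$ and put $J'=\log[p(Y_s|Z)/p(Y_s|X)]$. Then
\begin{equation}\label{JJ}
\imath_n\ge\log\frac{\mu(X|Y_s)}{\mu(X)}=J-J'.
\end{equation}
We must show that $J'$ is small, that is, that $Y_s$ adds little to what the signs say about $Z$.

\emph{Step 1: The pointwise identity.} We use the identity of~\cite{VW} in the form
\begin{equation}\label{ito}
J'=\frac12\int_0^s\|Z-\hat m_u\|^2du+\int_0^s(Z-\hat m_u)\cdot dB_u .
\end{equation}
To check it, let $f_x(u,y)=\E[\exp(Z\cdot y-u\|Z\|^2/2)\,|\,X=x]$. Then $J'=Z\cdot Y_s-s\|Z\|^2/2-\log f_X(s,Y_s)$, and It\^o's formula gives $d\log f_X(u,Y_u)=\hat m_u\cdot dY_u-\frac12\|\hat m_u\|^2du$. Substituting $dY_u=Z\,du+dB_u$ yields (\ref{ito}). The stochastic integral has second moment at most $2D_n(s)\le2F_n$. So it exceeds $\eta F_n$ with probability $O(1/F_n)$.

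\emph{Step 2: The ends of the block.} Put $P=uC_u$, so that $0\le P\le\Id$ and $\tr P=K_n(u)$. Let $d=\lceil n^{1-\eta}\rceil$, and call $i$ \emph{interior} if $d<i\le n-d$.

The estimation error $C_{ii}$ can only increase if we keep just $d$ consecutive coordinates of $Y_u$. Apply this to the first $d$ and to the last $d$ coordinates. For interior $i$, average it over the $d$ intervals of length $d$ that contain $i$. (Bounds of this shape are familiar for leverage scores of Fourier signals~\cite{Avr}.) By stationarity and Lemma~\ref{Lreg}, for $u\le s$ and large $n$,
\begin{equation}\label{lev}
\sum_{i\text{ not interior}}P_{ii}\le2K_d(u)=O(\kappa_nn^{-\alpha\eta}),\qquad \max_{i\text{ interior}}P_{ii}\le\frac{K_d(u)}d\le p_0:=n^{\alpha-1+\eta}.
\end{equation}

\emph{Step 3: A linear estimate.} For $u\ge1/n$ let $\Gamma$ be the projection onto the interior coordinates, and for $u<1/n$ let $\Gamma=0$. The estimate $m+P\Gamma\xi$ is a function of $(X,Y_u)$. Its error is $U_u+V_u$, where
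$$U_u=(\Id-P)W,\qquad V_u=P(\Id-\Gamma)W+P\Gamma(W-\xi).$$
The first part satisfies
\begin{equation}\label{U}
\int_0^s\E\|U_u\|^2du=\sum_j\int_0^s\frac{\lambda_j\,du}{(1+u\lambda_j)^3}\le K_n(s)=O(\kappa_n).
\end{equation}
By Lemma~\ref{Lcov}, $W-\xi$ has covariance $G-C$. So for $u\ge1/n$,
\begin{equation}\label{V0}
\E\|V_u\|^2\le\frac2u\sum_{i\text{ not interior}}P_{ii}+2\sum_{i,j\text{ interior}}(P^2)_{ij}(G_{ij}-C_{ij}).
\end{equation}
By (\ref{G1}) and (\ref{lev}), the diagonal terms of the last sum contribute $O(\kappa_n\sqrt{p_0/u})$. The integral of this over $[0,s]$ is $O(\kappa_nn^{-\eta/2})$.

For the other terms, note that $|C_{ij}|\le p_0/u$ for interior $i,j$, and that $\|P^2\|_F^2\le K_n(u)$. The Schur product theorem gives $0\le C\circ C\le\Sigma_n\circ\Sigma_n$. Hence part 3 of Lemma~\ref{Lreg} yields
$$\|C\circ C\|_F^2\le\|\Sigma_n\circ\Sigma_n\|_F^2=O(n^{2-\alpha-\beta}).$$
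By (\ref{G2}) and the Cauchy-Schwarz inequality, the terms with $i\ne j$ contribute
$$O\Big(\frac{p_0}u\,\kappa_n^{1/2}\,n^{1-(\alpha+\beta)/2}\Big)=O\Big(\frac{\kappa_nn^{\eta-\beta/2}}u\Big).$$
For $u<1/n$ we simply use $\E\|V_u\|^2\le n$. Integrating (\ref{V0}), we conclude that for some $c>0$
\begin{equation}\label{V}
\int_0^s\E\|V_u\|^2du=O(\kappa_nn^{-c}).
\end{equation}

\emph{Step 4: Conclusion.} Let $U_u'$ and $V_u'$ be obtained from $U_u$ and $V_u$ by subtracting their conditional means given $(X,Y_u)$. Then $Z-\hat m_u=U_u'+V_u'$, and $\E\|V_u'\|^2\le\E\|V_u\|^2$. As $U_u$ is Gaussian, $\E\|U_u'\|^4\le16\E\|U_u\|^4\le48(\E\|U_u\|^2)^2$.

By Minkowski's inequality and (\ref{U}), the variable $\int_0^s\|U_u'\|^2du$ has second moment $O(\kappa_n^2)$. It therefore exceeds $\eta F_n$ with probability $O((\log n)^{-2})$. By (\ref{V}), $\int_0^s\|V_u'\|^2du$ exceeds $\eta F_n$ with probability $O(n^{-c})$. Thus (\ref{ito}) gives $J'\le3\eta F_n$ outside an event of probability $O((\log n)^{-2})$. Together with (\ref{conc}), (\ref{JJ}) and $D_n(s)=(1-O(\eta))F_n$, this proves (\ref{lower}).

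The two tail bounds and $\E\imath_n^2=O(n^2)$ give $H_n\sim F_n$. For any $a>1$, the Borel-Cantelli lemma gives $\imath_n/H_n\to1$ almost surely along $n=\lceil a^j\rceil$. Both $\imath_n$ and $H_n$ are nondecreasing, and $H_n/n$ is nonincreasing. So all limit points of $\imath_n/H_n$ lie in $[1/a,a]$. Let $a$ decrease to $1$ along a sequence. \hfill$\blacksquare$

\section{Proofs of the Results on Recurrence Times}\label{s6}
The upper bound on $R_n$ is already in (\ref{kac}). The usual lower bound conditions on the infinite past~\cite{Kon}, and at zero entropy the past determines the block. We instead compare two blocks at a time, treating short and long shifts separately.

\begin{lem}\label{Lshort}
Suppose $\rho<1$ and $\tr\Sigma_n^2=O(n^{2-\gamma})$ for some $\gamma>0$. Then, for some $c>0$,
$$\sup_{l\ge1}\mu(X_1^n=X_{1-l}^{n-l})=O\big(\exp(-cn^{\gamma/6})\big).$$
\end{lem}

\textit{Proof:}
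Let $M$ be the cross-covariance of two blocks of $Z$ of length $2n$. Their joint covariance matrix remains positive semidefinite when $M$ is replaced by $-M$. The product of these two matrices has nonnegative trace, so $\|M\|_F^2\le\tr\Sigma_{2n}^2$. Consequently
$$\sum_{|j|<n}r(j+l)^2=O(n^{1-\gamma})\quad\text{uniformly in }l\in\mathbb Z.$$

Put $k=\lfloor n^{\gamma/6}\rfloor$. Only $O(k^4n^{1-\gamma})=o(n/k)$ integers $j$ with $|j|<n$ make one of $|r(j)|$, $|r(j+l)|$, $|r(j-l)|$ exceed $k^{-2}$. So we can greedily choose $i_1,\dots,i_k\in\{1,\dots,n\}$ whose differences avoid these integers.

Let $S$ be the joint covariance of the $k$ pairs $(Z_{i_j},Z_{i_j-l})$, and let $S_0$ be the covariance of independent copies of these pairs. Then $S_0\ge(1-\rho)\Id$ and $\|S-S_0\|\le2/k$. Hence $(1-x)S_0\le S\le(1+x)S_0$ with $x=O(1/k)$. The Gaussian density with covariance $S$ is then at most $((1+x)/(1-x))^k=O(1)$ times the one with covariance $(1+x)S_0$. Under the latter law the pairs are independent, and each has equal signs with probability at most $\frac12+\frac1\pi\arcsin\rho<1$. \hfill$\blacksquare$

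Now let $k$ be the number of eigenvalues of $\Sigma_n$ that are at least $n^{-8}$. Let $g\in\mathbb R^k$ list the coordinates of $Z_1^n$ along the corresponding orthonormal eigenvectors, each normalized to variance $1$. Put $M_l=\E[g\,(g\circ T^{-l})^\top]$, where $\circ$ here denotes composition.

\begin{lem}\label{Llong}
If $\|M_l\|\le b<1$ for all $l\ge l_0$, then for every $t>0$
$$\mu\big(l_0\le R_n\le t/\mu(X_1^n)\big)\le4\Lambda t+6n^{-3},\qquad \Lambda=(1-b^2)^{-k/2}e^{b(2k+12\log n)}.$$
\end{lem}

\textit{Proof:}
Let $X'=X'(g)$ be the sign pattern of the projection of $Z_1^n$ onto these $k$ eigenvectors, and let $\mu'$ be its law. Each coordinate of the discarded part has variance at most $n^{-8}$. By the arcsine law, $\mu(X'\ne X_1^n)\le n^{-3}$. It follows that
$$\sum_{w:\ \mu'(w)>2\mu(w)}\mu(w)\le\sum_w(\mu'(w)-\mu(w))_+\le n^{-3}.$$
Put $a=2k+12\log n$. As $\E e^{\|g\|^2/4}=2^{k/2}$, we have $\mu(\|g\|^2>a)\le n^{-3}$. Hence the event
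$$\mathcal G=\{X'=X_1^n,\quad \mu'(X_1^n)\le2\mu(X_1^n),\quad \|g\|^2\le a\}$$
has probability at least $1-3n^{-3}$.

On each set $\{X_1^n=w\}$, the map $T^{-R_n}$ is the first return map of $T^{-1}$. It therefore preserves $\mu$. So, outside a single event of probability $6n^{-3}$, both the Gaussian sequence and its image under $T^{-R_n}$ belong to $\mathcal G$.

For $l\ge l_0$, the joint density of $(g,g\circ T^{-l})$ at $(x,y)$ is at most
$$(2\pi)^{-k}(1-b^2)^{-k/2}\exp\Big(-\frac{\|x\|^2+\|y\|^2}{2(1+b)}\Big).$$
When $\|x\|^2,\|y\|^2\le a$, this is at most $\Lambda$ times the product of the marginal densities. Thus the probability that the sequence and its shift by $-l$ both belong to $\mathcal G$ and both show the word $w$ is at most $4\Lambda\mu(w)^2$. Sum over $l\le t/\mu(w)$, and then over $w$. \hfill$\blacksquare$

\textit{Proof of Theorem~\ref{Treg}:}
By Lemmas~\ref{Lreg} and~\ref{Laep} and by (\ref{kac}), it remains to show that almost surely $\log R_n\ge\imath_n-O(\kappa_n)$.

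Part 3 of Lemma~\ref{Lreg} and the Cauchy-Schwarz inequality give $\tr\Sigma_n^2=O(n^{2-\alpha/2})$. So Lemma~\ref{Lshort} gives $\mu(R_n<n^{11})=O(n^{-3})$.

For a unit vector $x\in\mathbb R^k$ we have $x\cdot g=\sum_{j=1}^na_jZ_j$ with $\|a\|\le n^4$. The polynomial $p_x(\theta)=\sum_ja_j\ee(j\theta)$ satisfies
$$\int|p_x|^2d\sigma=1,\qquad \|p_x\|_\infty\le n^{9/2},\qquad \|p_x'\|_\infty\le2\pi n^{11/2}.$$
Since $x^\top M_ly=\int p_x\overline{p_y}\,\ee(l\theta)\,d\sigma$, part 4 of Lemma~\ref{Lreg} gives $\|M_l\|\le b_0+2\pi n^{10}/l$. For large $n$, Lemma~\ref{Llong} therefore applies with $l_0=n^{11}$ and $b=(1+b_0)/2$. Here $k=O(\kappa_n)$, so $\log\Lambda=O(\kappa_n)$. Take $t=n^{-3}/\Lambda$ and apply the Borel-Cantelli lemma. \hfill$\blacksquare$

\textit{Proof of Theorem~\ref{Tpow}:}
We may assume $\gamma<1$. Then $\|\Sigma_n\|=O(n^{1-\gamma})$, so Lemma~\ref{Lshort} applies. Also $\|M_l\|\le n^9\max_{|j|<n}|r(l+j)|$. For large $n$, this is at most $1/n$ when $l\ge n^{11/\gamma}$. With $b=1/n$ and $k\le n$ we have $\Lambda=O(1)$. Lemmas~\ref{Lshort} and~\ref{Llong} and (\ref{kac}) now give
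\begin{equation}\label{strong}
\mu(|\log R_n-\imath_n|>2\log n)=O(n^{-2}).
\end{equation}
This proves the first assertion. Jensen's inequality and Kac's lemma give $\E\log R_n\le H_n$. From (\ref{strong}) and $\E\imath_n^2=O(n^2)$ we get $\E\log R_n\ge H_n-O(\log n)$. For $s\ge1$ we have $2D_n(s)\ge K_n(1)\ge n/(1+\|\Sigma_n\|)$. So $\Psi_n$, and with it $H_n$, is at least a constant times $n^\gamma$. The second assertion follows from Corollary~\ref{Cstat}.

It remains to study $\limsup\imath_n/H_n$. We have $\imath_n(TX)\le\imath_{n+1}(X)$ and $H_{n+1}\sim H_n$. By ergodicity, the limit superior is almost surely a constant $c\in[0,\infty]$.

Let $s$ be the larger of the minimizer in $\Psi_n$ and the constant $A$ of Lemma~\ref{Lup}. Then $D_n(s)$, $\bar K$ and $n/s$ are all $O(H_n)$. (If the minimizer is below $A$, then $\Psi_n\ge n/A$ and this is immediate.) Lemma~\ref{Lup} with $t=e$ and $k=\lceil2\log\log n\rceil$ gives $\mu(\imath_n>A'H_n)=O((\log n)^{-2})$ for a constant $A'$. The Borel-Cantelli lemma along $n=2^j$ and monotonicity show that $c\le2A'$.

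With $k=2$, the same lemma gives $\mu(\imath_n>A''tH_n)\le t^{-2}+4n^{-3}$ for all $t\ge1$. Together with (\ref{kac}), this makes $\imath_n/H_n$ uniformly integrable. Its mean is $1$, so the reverse Fatou lemma gives $c\ge1$. \hfill$\blacksquare$

\textit{Proof of Theorem~\ref{Tcex}:}
Let $\nu$ be the law (\ref{cantor}), with $\vartheta$ a rational non-integer so large that $\delta=\log2/\log\vartheta$ satisfies $3\delta<\min\{\epsilon,1\}$. For $q\in\{2,4,8,\dots\}$ put $h_q=\exp(-q^3)$. Take independent stationary centered Gaussian sequences $Z^{(q)}$ with covariances
$$r_q(l)=1_{\{q\mid l\}}\int\ee(lh_q\theta)\,d\nu(\theta),\qquad\text{and set}\quad Z=\sum_qq^{-1/2}Z^{(q)}.$$
The spectral measure of $Z^{(q)}$ consists of $q$ equally spaced copies of $\nu$, each contracted by $h_q$. By dominated convergence $r(l)\to0$, so the source is mixing. For large $n$, the spectra of all the components with $q\le n^\delta$ are covered by $O(n^{2\delta})$ arcs of length $1/n$. The spectrum of each other component is covered by $q$ such arcs.

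\emph{Entropy.} Choose $q\in[n^{2/3},2n^{2/3})$. The covariance of $Z^{(q)}$ on $\{1,\dots,n\}$ splits into $q$ blocks of size at least $\lfloor n/q\rfloor$, whose entries are at least $1/2$. So $\Sigma_n$ has $q$ eigenvalues that are at least a constant times $n^{-1/3}$. Considering $s\ge n^{1/3}$ and $s<n^{1/3}$ separately, we see that $\Psi_n$ is at least a constant times $n^{2/3}$.

For the reverse bound, take $s=n^{1/3}$. For positive semidefinite $S$ and $S'$,
\begin{equation}\label{dettr}
\log\det(\Id+S+S')\le\log\det(\Id+S)+\tr S'.
\end{equation}
By Lemma~\ref{Lrank}, the components with $q\le n^{2/3}$ contribute $O(n^{2/3}\log^2n)$ to the log-determinant. The covariance of the others has trace at most $2n^{1/3}$. Thus $\Psi_n=O(n^{2/3}\log^2n)$, and Corollary~\ref{Cstat} gives $H_n=n^{2/3+o(1)}$.

\emph{Recurrence.} Let $Z'$ be the part of $Z$ with $q\le n^\delta$. By Lemma~\ref{Lrank} and Markov's inequality, outside an event of probability $2n^{-3}$, the block $(Z'_1,\dots,Z'_n)$ has norm at most $n^2$ and lies within $n^{-5}$ of a fixed subspace of dimension $O(n^{2\delta}\log n)$. Partition the set of such blocks into $M=\exp(O(n^{2\delta}\log^2n))$ cells of diameter at most $n^{-4}$.

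Let $q_*$ be the largest power of $2$ not exceeding $n^9$, and apply Kac's lemma to $T^{-q_*}$ on each cell. Outside a further event of probability $n^{-3}$, the block of $Z'$ returns to its cell at a positive multiple $l$ of $q_*$ with
$$l\le Mn^{12}\le n^{-5}\exp(n^{3\delta}).$$
The first such $l$ depends only on $Z'$. For $n^\delta<q\le n^9$ we have $q\mid l$ and $lh_q\le n^{-5}$, so $1-r_q(l)=O(n^{-10})$. The components with $q>n^9$ have total variance at most $2n^{-9}$. Given $Z'$, the increments of $Z-Z'$ over the lag $l$ are therefore centered Gaussians of variance $O(n^{-9})$.

Consequently, outside an event of probability $O(n^{-3})$,
$$|Z_i-Z_{i-l}|\le2n^{-4}<|Z_i|\qquad\text{for all }1\le i\le n.$$
Then $R_n\le l\le\exp(n^\epsilon)$, and the Borel-Cantelli lemma completes the proof. \hfill$\blacksquare$

\section{Convergence Rate of the Compression Ratio}\label{s7}
We use the SWLZ algorithm of~\cite{WZ94}, in the form considered in~\cite{JB}, with a window of size $n_w$.
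\begin{enumerate}
\item \emph{Initialization:} The first $n_w$ symbols of $X_1^N$ are sent as they are.
\item \emph{Matching:} The next phrase is the longest prefix of the remaining input that has a copy starting in the preceding $n_w$ positions. If there is none, the phrase is one symbol.
\item \emph{Coding:} A phrase of length $L$ costs $1+\min\{\lceil\log_2n_w\rceil+\gamma_0\log_2(L+1),\,L\}$ bits, where $\gamma_0$ is a constant.
\item \emph{Sliding:} The window advances past the phrase, and matching resumes.
\end{enumerate}
Let $R_{SWLZ}$ be the total number of bits divided by $N$.

\begin{mythm}\label{Tlz}
Let $\sigma$ be $\alpha$-regular with $0<\alpha<1$, and let $\mathcal L_o=\min\{n:F_n\ge\log n_w\}$. With probability 1, as $n_w\to\infty$, the match length satisfies $L_{n_w}\sim\mathcal L_o$, and both $\liminf_{N\to\infty}R_{SWLZ}$ and $\limsup_{N\to\infty}R_{SWLZ}$ are asymptotic to
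$$\frac{\log_2n_w}{\mathcal L_o}\asymp\frac{(\log\log n_w)^{2/\alpha-1}}{(\log n_w)^{1/\alpha-1}} .$$
\end{mythm}

For instance, a spectrum of dimension $1/2$ gives the order $(\log\log n_w)^3/\log n_w$.

\textit{Proof:}
By Theorem~\ref{Treg} and $H_{n-1}\sim H_n$, we have $H_{\mathcal L_o}\sim\log n_w$. Thus $\mathcal L_o^\alpha(\log\mathcal L_o)^{2-\alpha}\asymp\log n_w$, which gives the stated order.

For a sufficiently large fixed integer $A$, we have $H_{An}\ge2H_n$ for all large $n$. By concavity, $H_{\lceil(1+\epsilon)n\rceil}\ge(1+\epsilon/A)H_n$ for $0<\epsilon<1$. Fix such an $\epsilon$, and put $n_-=\lfloor\mathcal L_o/(1+\epsilon)\rfloor$ and $n_+=\lceil(1+\epsilon)\mathcal L_o\rceil$. For some $c>0$ and all large $n_w$,
$$(1+c)H_{n_-}\le\log n_w\le(1-c)H_{n_+}.$$
Theorem~\ref{Treg} shows that almost surely $n_-\le L_{n_w}<n_+$ for large $n_w$. Together with (\ref{kac}) and (\ref{upper}), it also gives
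\begin{equation}\label{freq}
\mu(R_{n_-}>n_w)=O(n_-^{-3}),\qquad \mu(R_{n_+}\le n_w)\to0 .
\end{equation}
By the ergodic theorem, these probabilities are almost surely the limiting frequencies of the corresponding events along the input.

\emph{Upper bound.} A phrase shorter than $n_-$, other than the last phrase, starts at a position where $R_{n_-}>n_w$. There are at most $N/n_-$ phrases of length at least $n_-$. By (\ref{freq}), for large $n_w$ and then large $N$, there are at most $(1+\epsilon)N/n_-$ phrases in all. By concavity of the logarithm, and since $x\log(1+1/x)$ is increasing,
$$\limsup_{N\to\infty}R_{SWLZ}\le\frac{1+\epsilon}{n_-}\big(\log_2n_w+2+\gamma_0\log_2(1+n_-)\big).$$
Here $\log n_-=O(\log\log n_w)$.

\emph{Lower bound.} The first $(L-n_+)_+$ positions of a phrase of length $L$ all have $R_{n_+}\le n_w$. By (\ref{freq}), the sum of $\min\{L,n_+\}$ over the phrases is at least $(1-\epsilon)N$, for large $n_w$ and then large $N$. Since $\log_2n_w\le n_+$, each phrase costs at least $\min\{L,n_+\}(\log_2n_w)/n_+$ bits. Hence
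$$\liminf_{N\to\infty}R_{SWLZ}\ge(1-\epsilon)\frac{\log_2n_w}{n_+}.$$
Letting $\epsilon\to0$ along a sequence proves the theorem. \hfill$\blacksquare$

\section{Conclusion}\label{s8}
We have expressed the entropy of Gaussian signs through a determinant, up to a constant factor, whenever the correlations stay away from $\pm1$. For regular spectra of dimension $\alpha\in(0,1)$, a determinant gives the exact leading term of the information and of the logarithm of the recurrence time, and through them that of the SWLZ compression ratio. For these sources the conjecture of~\cite{JB} has the right exponent but omits a factor $(\log n)^{2-\alpha}$. The exponent is also right, as a limit superior, under any power decay of correlations. It can be wrong under mixing alone.

Two questions remain open. We do not know whether the limit superior in Theorem~\ref{Tpow} is always a limit, equal to $1$. It would also be of interest to find the exact leading term of $H_n$ for multifractal spectra. There $K_n(s)$ can be comparable to $D_n(s)$, so the error (\ref{U}) is no longer negligible.

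\section*{Appendix}
Throughout the appendix, $\ell=\log n$.

\textit{Proof of Lemma~\ref{Lrank}:}
The matrix $\Sigma_n$ is the Gram matrix of the functions $\ee(j\theta)$, $1\le j\le n$, in $L^2(\sigma)$. Make the arcs disjoint and put $k=\lceil50\ell\rceil$. On each arc, Taylor's formula approximates $\ee(j\theta)$ by a polynomial of degree less than $k$, with error at most $(2\pi\ell)^k/k!\le e^{-k}\le n^{-50}$. So all $n$ functions lie within $n^{-50}$ of one subspace of dimension at most $Mk$. The eigenvalues after the $Mk$ largest therefore have sum at most $n\cdot n^{-100}$. \hfill$\blacksquare$

\textit{Proof of Lemma~\ref{Lreg}:}

\emph{Part 1.} By the lower regularity bound, the support is covered by $O((n/\ell)^\alpha)$ arcs of length $\ell/n$. Apply Lemma~\ref{Lrank}.

\emph{Part 2.} We have $D_n(1/n)\le1/2$ and $D_n'(s)=K_n(s)/2s$. So part 1 gives $F_n=O(\kappa_n\ell)$ and $|D_n(n^{1-\alpha+x})-F_n|=O(|x|\kappa_n\ell)$. It remains to bound $F_n$ from below.

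Let $s=n^{1-\alpha}$, $h=3\ell/n$ and $z(\theta)=\sqrt{1-h}\,\ee(\theta)$. Consider the positive operator $\mathcal S$ on $L^2(\sigma)$ with kernel
$$\mathcal S(\theta,\theta')=\sum_{j\ge0}(1-h)^j\ee(j(\theta-\theta'))=\frac1{1-z(\theta)\overline{z(\theta')}}.$$
The terms with $j<n$ are dominated by an operator having the same nonzero eigenvalues as $\Sigma_n$. The other terms have trace $(1-h)^n/h\le n^{-2}$. By (\ref{dettr}) and the Fredholm expansion, for every $k\ge1$,
$$e^{2F_n+1}\ge\det(\Id+s\mathcal S)\ge\frac{s^k}{k!}\int\det[\mathcal S(\theta_i,\theta_j)]_{i,j\le k}\,d\sigma^k .$$
Write $z_i=z(\theta_i)$, and let $\|\theta\|$ be the distance to the nearest integer. By Cauchy's determinant formula and the identity $|1-z_i\bar z_j|^2=|z_i-z_j|^2+h^2$, for large $n$,
$$\det[\mathcal S(\theta_i,\theta_j)]=h^{-k}\prod_{i<j}\frac{|z_i-z_j|^2}{|1-z_i\bar z_j|^2}\ge h^{-k}\prod_{i<j}\Big(1+\frac{h^2}{\|\theta_i-\theta_j\|^2}\Big)^{-1}.$$
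For $\theta$ in the support, the upper regularity bound gives
$$\int\log\Big(1+\frac{h^2}{\|\theta-\theta'\|^2}\Big)d\sigma(\theta')=O\Big(\int_0^\infty\frac{x^\alpha h^2}{x(x^2+h^2)}\,dx\Big)=O(h^\alpha)=O(\ell/\kappa_n).$$
Jensen's inequality now yields
$$2F_n+1\ge k\log\frac s{kh}-O(k^2\ell/\kappa_n).$$
Take $k=\lfloor c\kappa_n\rfloor$. Then $kh\to0$, so the first term is eventually at least $(1-\alpha)k\ell$. For a small enough constant $c>0$, the second term is at most half of this. Hence $F_n\asymp\kappa_n\ell$.

\emph{Part 3.} The support has Lebesgue measure zero. Cutting the circle at a point outside it gives an $\alpha$-regular measure on $[0,1]$ with the same values $|r(l)|$. Let $\nu$ be its convolution with itself, and let $\nu_j=\nu([j/n,(j+1)/n))$. Theorem~\ref{DZ} gives $\sum_j\nu_j^2=O(n^{-\alpha-\beta})$.

Project $\nu$ to the circle and convolve it with the indicator of $[-1/4n,1/4n]$. The resulting function has squared $L^2$ norm $O(n^{-1}\sum_j\nu_j^2)$. For $|l|\le n$, its $l$-th Fourier coefficient has modulus at least $r(l)^2/(\pi n)$. Parseval's identity gives the claim.

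\emph{Part 4.} Put $h=1/4l$. Take a maximal $h$-separated subset of the support, and assign each point of the support to a nearest member of this subset. Each resulting cell $Q$ lies within $h$ of its center, and $\sigma(Q)$ is at least a constant times $h^\alpha$.

Let $\theta,\theta'$ be independent with law $\sigma(\cdot|Q)$. Their distance is at most $1/2l$. By the upper regularity bound, it exceeds $c_1h$ with probability at least $1/2$, where $c_1\in(0,1)$ depends only on $\sigma$. Therefore
$$|\E\,\ee(l\theta)|^2=\E\cos2\pi l(\theta-\theta')\le\tfrac12+\tfrac12\cos(\pi c_1/2)=:b_0^2<1 .$$
This proves the inequality, with no error term, for functions that are constant on cells. Replacing $\phi$ on each cell by its value at the center changes each of the two integrals by at most $h\|\phi'\|_\infty$. \hfill$\blacksquare$

\end{document}
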